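# Reconstructing the genealogy of an age dependent branching process from its lifetimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary Bellman–Harris population with Malthus parameter $\lambda$ is run up to time $T$. We keep only the list of its lifetimes, in random order and measured by a clock of resolution $\varepsilon$, with an indication of which cells are still alive. We determine how much of the tree this list retains. Put $N=e^{\lambda T}$. If $N^3\varepsilon\to0$, the whole genealogy can be recovered in polynomial time without knowing the division rate. If $N^3\varepsilon\to\infty$, no procedure recovers it. Partial recovery goes through infinitely many transitions. For $\varepsilon=N^{-\alpha}$, the proportion of dead cells whose birth time can be estimated is an explicit step function of $\alpha$, with jumps at $2,\frac52,\frac83,\frac{11}4,\dots$ and a final macroscopic jump at $3$. Without the censored lifetimes, this proportion is zero even for exact measurements.

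## 1. Introduction

### 1.1. Motivation

Hoffmann and Olivier [6] estimate the division rate of a Bellman–Harris process observed over $[0,T]$. They start from the whole trajectory, but under binary division their estimators use only two empirical measures: that of the completed lifetimes, and that of the ages of the cells alive at time $T$. Dates and kinship are discarded, and the measures are then used much like two samples from fixed distributions.

They are not two such samples, since the lifetimes along every lineage add up to $T$. This raises a question which seems not to have been considered: *do the two empirical measures determine the tree, and how accurately must the lifetimes be measured for this to happen?*

### 1.2. Objectives and results

*Observation scheme.* A clock ticks at times $T,T-\varepsilon,T-2\varepsilon,\dots$ For each cell born before $T$, we are told how many ticks it lived through and whether it is alive at $T$. The cells are listed in random order, and their number is of order $N=e^{\lambda T}$. We look for the mother and the birth time of each cell. There are three difficulties.

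1. *Hidden divisions.* The age of a living cell gives the time of one division. A positive proportion of divisions have no living daughter and are not seen in this way.
2. *Accidental coincidences.* A hidden division can only be detected through additive relations between lifetimes, and many such relations hold by chance.
3. *Dependence.* A wrong genealogy may reuse parts of the right one, so that some of its relations hold automatically.

*Main results.* The divisions with a living daughter cut the dead cells into clusters. A cluster with $k$ hidden divisions consists of $2k+1$ lifetimes and $k+2$ known dates, tied by $k+1$ equations. One therefore expects about $(N^3\varepsilon)^{k+1}$ accidental clusters, against about $N$ real ones. Theorem 6 shows that this comparison is decisive. With
$$\alpha_k=3-\frac1{k+1},$$
almost all cells of such clusters can be dated to within $\varepsilon$ if $\varepsilon\ll N^{-\alpha_k}$. If $N^{-\alpha_k}\ll\varepsilon\ll1$, almost none can be dated even to within $o(1)$.

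The cluster of the ancestor holds a positive proportion of the population (Proposition 3), and it places the threshold for exact reconstruction at $\varepsilon\asymp N^{-3}$ (Theorem 5). No logarithmic factor is lost in any of these thresholds. The main tool is a deterministic inequality on the rank of the equations of a wrong genealogy (Lemma 9), which is used for both the upper and the lower bounds.

If the living cells are joined at time $T$, the tree becomes a graph drawn on a line, and our data are its unlabelled edge lengths. Uniqueness from exact, generic unlabelled lengths is studied by Gortler, Theran and Thurston [4]. The closest quantitative result is due to Connelly, Gortler and Theran [2]. By lattice reduction, they reconstruct any 3-connected graph with $m$ edges and independent uniform vertices on a line, given of order $m^2$ bits per length. Their theorem covers general graphs and tolerates small errors, but it does not apply here, where the graph and the positions are dependent. For the branching tree we find that about $3\log_2m$ bits are necessary and sufficient.

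Evans and Lanoue [3] recover trees from different data, the lengths of randomly spanned subtrees. Step functions for the recoverable proportion of a hidden structure are obtained for planted subgraphs by Lee, Pernice, Rajaraman and Zadik [8]. There the decoys come from independent noise, whereas here they are made of the tree itself. Our lower bounds are counting arguments, close in spirit to the planting method of [1, 8].

*Organisation of the paper.* Section 2 defines the clusters and gives their proportions. Section 3 contains the procedures and the main theorems, and Section 4 treats a constant division rate. The proofs are in Section 5, except for that of Proposition 3, which is in the appendix.

## 2. The clusters of the observed tree

### 2.1. The model and the data

Cells are indexed by $\mathcal U=\bigcup_{j\ge0}\{1,2\}^j$. Their lifetimes $\zeta_u$ are independent, with survival function $S(x)=\exp(-\int_0^xB)$, distribution function $F=1-S$ and density $f=BS$. The ancestor $\varnothing$ is born at time $0$. Cell $u$ is born at time $b_u$ and is replaced by two daughters at time $d_u=b_u+\zeta_u$.

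**Assumption 1.** The division rate satisfies $0<\underline B\le B(x)\le\overline B<\infty$ for all $x\geq 0$.

The Malthus parameter solves $2\int_0^\infty e^{-\lambda x}f(x)\,dx=1$. As in [6], $\mathring{\mathcal T}_T=\{u:d_u\le T\}$ is the set of dead cells and $\partial\mathcal T_T=\{u:b_u\le T<d_u\}$ is the set of living cells. We write $n=|\mathring{\mathcal T}_T|$, so that $|\partial\mathcal T_T|=n+1$. For a deterministic resolution $\varepsilon=\varepsilon_T\in(0,1]$, set
$$N=e^{\lambda T},\qquad q=N^3\varepsilon .$$
All limits are taken as $T\to\infty$.

Let $u^-$ be the mother of $u$. We add an origin $o=\varnothing^-$, with $d_o=0$. The *vertices* are the elements of $\mathcal V=\mathring{\mathcal T}_T\cup\{o\}$, where vertex $u$ stands for the division of cell $u$. A dead cell $u$ is drawn as an edge from vertex $u^-$ down to vertex $u$.

The *height* of a vertex is the number of ticks in $[d_u,T]$, namely $H_u=\lfloor(T-d_u)/\varepsilon\rfloor+1$. For a living cell we put $H_u=0$. The *length* of a cell is the number of ticks during its life,
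$$L_u=H_{u^-}-H_u .$$
The $2n+1$ cells are numbered uniformly at random. **The data are the length and the status (dead or alive) attached to each number.** The values of $T$ and $\varepsilon$ are known.

### 2.2. The limiting proportions

**Definition 2.** A vertex is *marked* if it is $o$ or has a living daughter. The *clusters* are the sets of dead cells obtained by cutting the tree at all marked vertices. The *order* of a cluster is its number of unmarked vertices. The *root cluster* is the one containing $\varnothing$.

The heights of the marked vertices are observed: they are $H_o$ and the lengths of the living cells. A cluster of order $k$ has $2k+1$ cells, one marked vertex at the top and $k+1$ at the bottom.

With $*$ denoting convolution on $[0,\infty)$, define
$$\pi_0=f*(1-F^2),\qquad \pi_k=f*\sum_{i+j=k-1}\pi_i\pi_j\quad(k\ge1),$$
$$\theta_k=2(2k+1)\lambda\int_0^\infty e^{-\lambda h}S(h)\pi_k(h)\,dh>0,\qquad \theta_\infty=1-\sum_{k\ge0}\theta_k .$$

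**Proposition 3.** *The proportion of dead cells in clusters of order $k$ converges in probability to $\theta_k$. The proportion in the root cluster converges in probability to $\theta_\infty$, and $\theta_\infty>0$.*

## 3. Statistical reconstruction

### 3.1. Construction of the procedures

*Recovering the genealogy.* We build branches and clades from the data by three rules.

- A living cell $u$ is a branch of height $L_u$.
- Two branches of the same height, with no cell in common, form a clade of that height.
- A dead cell $u$, placed on a clade of height $h$ that does not contain it, forms a branch of height $h+L_u$.

We apply the rules until nothing new appears, and return a branch of height $H_o$.

*Dating the cells.* At a coarser resolution we search for small clusters only.

**Definition 4.** A *closed template* of order $k\ge0$ is a planted plane binary tree with $k$ inner nodes. It has $2k+1$ edges, one top end and $k+1$ bottom ends. For $k\ge1$, removing the top end and its edge gives an *open template*.

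An *assembly* fills the edges of a template with distinct dead cells and its ends with distinct vertices, subject to the following condition. There is a function $g$ on the nodes which equals $H_v$ at an end filled by $v$, and which drops by $L_u$ along an edge filled by $u$.

A closed assembly is *true* if each path from the top end to a bottom end carries, in order, the cells of the line of descent between the corresponding vertices. An assembly is *primitive* if $g$ takes no value in $\{H_v:v\in\mathcal V\}$ at an inner node.

Given $k$, list all closed assemblies of order at most $k$ whose ends are marked vertices, these being represented by their observed heights. For each cell $u$ that occurs, choose an assembly containing it and set
$$\widehat b_u=T-\varepsilon\,g(\text{upper node of }u).\tag{1}$$
Put $\widehat b_u=0$ for the other cells. Neither procedure uses $B$.

### 3.2. Reconstruction thresholds

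We work under Assumption 1. The lower bounds apply to all procedures, including those that know $B$.

**Theorem 5 (Exact reconstruction).**

(i) *If $N^3\varepsilon\to0$, then with probability tending to one, the first procedure finds the mother of every cell, in a number of arithmetic operations polynomial in $n$.*

(ii) *If $N^3\varepsilon\to\infty$, then for any procedure, the probability of finding the mother of every cell tends to zero.*

**Theorem 6 (Partial reconstruction).** *Fix $k\ge0$.*

(i) *If $N^{\alpha_k}\varepsilon\to0$, the estimator (1) satisfies $|\widehat b_u-b_u|\le\varepsilon$ for all but $o_{\mathbb P}(N)$ cells in clusters of order at most $k$.*

(ii) *If $N^{\alpha_k}\varepsilon\to\infty$ and $\varepsilon\to0$, then for any estimator and any $\delta=\delta_T\to0$, only $o_{\mathbb P}(N)$ cells in clusters of order at least $k$ satisfy $|\widehat b_u-b_u|\le\delta$.*

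For $\varepsilon=N^{-\alpha}$, the largest limiting proportion of dead cells that can be dated consistently is therefore
$$\Theta(\alpha)=\begin{cases}0,&0<\alpha<2,\\ \theta_0+\dots+\theta_k,&\alpha_k<\alpha<\alpha_{k+1},\\ 1,&\alpha>3.\end{cases}$$
The steps accumulate at $\alpha=3$, where $\Theta$ jumps by $\theta_\infty>0$.

### 3.3. Discussion of the results

*The role of the censored lifetimes.* In [6], the nonparametric rate is obtained from the dead cells, while the living cells alone lead to an ill-posed problem. For reconstruction, the living cells are indispensable.

**Proposition 7.** *Suppose that we observe only the exact lifetimes of the dead cells, in random order. For any estimator and any $\delta\to0$, only $o_{\mathbb P}(N)$ dead cells satisfy $|\widehat b_u-b_u|\le\delta$.*

*Computation.* For fixed $k$, the estimator (1) also takes polynomial time. So all the thresholds above are attained by efficient procedures.

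*Limitations.* We do not describe the critical windows $\varepsilon\asymp N^{-\alpha_k}$ and $\varepsilon\asymp N^{-3}$. We do not decide whether part of the root cluster can be dated when $q\to\infty$ more slowly than every power of $N$. The proofs use binary division and a clock common to all cells; other offspring laws and independent measurement errors are not treated.

## 4. The case of a constant division rate

By scaling we may take $B=\lambda=1$. Then $\pi_0(h)=e^{-h}(2h-1+e^{-h})$, and
$$\theta_0=2\int_0^\infty e^{-2h}\pi_0(h)\,dh=\frac5{18},\qquad \theta_1=2\int_0^\infty e^{-2h}\pi_0(h)^2\,dh=\frac{31}{300}.$$
The mean size $\psi(T)$ of the root cluster solves $\psi=f*(1+2F\psi)$, that is, $\psi'(h)=1+(1-2e^{-h})\psi(h)$ with $\psi(0)=0$. Since $\mathbb E[n]=e^T-1$, the $L^1$ convergence shown in the appendix gives
$$\theta_\infty=\lim_{T\to\infty} e^{-T}\psi(T)=\int_0^\infty e^{-y}\exp(-2e^{-y})\,dy=\frac{1-e^{-2}}2 .$$

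| $\alpha$ | $(0,2)$ | $(2,\frac52)$ | $(\frac52,\frac83)$ | $\alpha\uparrow3$ | $(3,\infty)$ |
|---|---|---|---|---|---|
| $\Theta(\alpha)$ | $0$ | $0.278$ | $0.381$ | $0.568$ | $1$ |

## 5. Proofs

### 5.1. Preliminaries

*Growth of the population.* The ratio $n/N$ converges almost surely and in $L^2$ to a variable $W\in(0,\infty)$; see [5, Chapter VI] and [9].

We also use the law of large numbers for characteristics [7, 9]. Let $\phi_u(t)\in\{0,1\}$ be càdlàg in $t$ and zero for $t<0$. Suppose it is given, for every $u$, by the same function of the lifetimes of $u$ and its descendants. Then, in probability,
$$\frac1N\sum_u\phi_u(T-b_u)\longrightarrow 2\lambda W\int_0^\infty e^{-\lambda t}\,\mathbb E[\phi_\varnothing(t)]\,dt.\tag{2}$$

The event
$$\mathcal G=\{|\partial\mathcal T_t|\le\kappa e^{\lambda t}\text{ for all }t\le T\}$$
has probability arbitrarily close to one for large $\kappa$, uniformly in $T$. It therefore suffices to work on $\mathcal G$ with $\kappa$ fixed. Constants $C$ may depend on $B$ and $\kappa$. Summing over the ticks, we have on $\mathcal G$
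$$n\le\kappa N,\qquad \sum_{v\in\mathring{\mathcal T}_T}H_v\le\sum_uL_u=\sum_{0\le j\le T/\varepsilon}|\partial\mathcal T_{T-j\varepsilon}|\le\frac{CN}\varepsilon.\tag{3}$$

*Linear relations between heights.* Let $\Phi$ be a finite rooted forest in which each vertex has at most one first child and one second child, and no others. An *embedding* is an injection of its vertices into $\mathcal V$ that respects these relations. Here $\varnothing$ counts as the first child of $o$.

**Lemma 8.** *Let $\Phi$ have $c$ components, with $v_1,\dots,v_c$ vertices, and put $v=\sum v_j$. Consider a system of affine equations of rank $\rho$ in the heights $(H_x)_{x\in\Phi}$, such that the coefficients of the unknowns in each equation sum to zero. The expected number, on $\mathcal G$, of embeddings satisfying the system is at most*
$$C^v\Big(\prod_jv_j^{v_j}\Big)N^c\varepsilon^\rho .$$

*Proof.* First count the embeddings that avoid $o$ and have prescribed heights $(h_x)$. Each division $x$ must then occur in a given interval $I_x$ of length $\varepsilon$.

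Fix the order $x_1,\dots,x_v$ in which the divisions occur, with parents before children. Let $\tau$ be the first time at which $|\partial\mathcal T_t|>\kappa e^{\lambda t}$. Put $Y_0=1$, and let $Y_i(t)$ count the embeddings of $x_1,\dots,x_i$ that occur in this order, in the right intervals, by time $t\wedge\tau$.

Up to time $\tau$, each embedding counted by $Y_{i-1}$ is extended at rate at most $a_{x_i}(t)$. Here $a_x(t)=\overline B\kappa e^{\lambda t}$ if $x$ is a root, since any living cell may be used. Otherwise $a_x(t)=\overline B$, since the cell is prescribed. The compensation formula gives
$$\mathbb E[Y_i(t)]\le\int_0^t\mathbb E[Y_{i-1}(s)]\,a_{x_i}(s)\mathbf 1_{I_{x_i}}(s)\,ds .$$
Iterating and summing over the orders, we bound the expected count on $\mathcal G$ by
$$\prod_x\int_{I_x}a_x\le(C\varepsilon)^v\prod_{x\text{ root}}Ne^{-\lambda\varepsilon h_x}.$$

The count vanishes unless each root is highest in its component. So it is at most $N^c\prod_xC\varepsilon e^{-\lambda\varepsilon h_x/v(x)}$, where $v(x)$ is the size of the component of $x$. The system determines $\rho$ of the heights from the others. Bound each of their factors by $C\varepsilon$. Each remaining factor sums over $h_x\ge1$ to at most $Cv(x)$. This gives the stated bound.

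Now suppose that one of the $c$ roots is sent to $o$. Since $1\le CNe^{-\lambda\varepsilon H_o}$, the same product bound holds with the factor of that root removed. Its height is a constant. The rank in the remaining unknowns is still $\rho$, because the deleted column is minus the sum of the others. We conclude as before. ∎

In particular, two vertices have the same height with probability at most $CN^2\varepsilon$ on $\mathcal G$.

*The rank of an assembly.* Call the edges and ends of a template its *slots*, and let $r$ be its number of ends minus one. A closed template has $r=k+1$ and $3r$ slots. An open one has $r=k$ and $3r+1$ slots.

The cells of an assembly, with their endpoints, and the vertices filling its ends form a forest $\Phi$. The *pattern* of the assembly consists of the template, this forest and the filling of the slots, up to isomorphism. If $\Phi$ has $c$ components, the *defect* is
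$$D=(\text{number of slots})-c\ \ge0 .$$

Orient the template downwards. A *flow* is a real function $y$ on its edges that is conserved at the inner nodes. Flows form a space of dimension $r$. Let $y_a$ be the net flow into the end $a$, and let $u_e$ and $v_a$ be the contents of the slots. Summation by parts shows that the heights in an assembly satisfy
$$\ell_y(H):=\sum_ey_e\,(H_{u_e^-}-H_{u_e})+\sum_ay_aH_{v_a}=0 .$$
The linear form $\ell_y$ depends only on $y$ and the pattern, and its coefficients sum to zero. Let $K$ be the dimension of the kernel of $y\mapsto\ell_y$, and let $\rho=r-K$ be the rank.

The next lemma says that each equation which holds automatically costs three free choices.

**Lemma 9.**

(a) *A closed assembly with $K=r$ is true and has $c=1$. Every other assembly satisfies $D\ge3K$.*

(b) *A primitive assembly of order $k$ satisfies $\rho\ge k/8$ and $D-3K\ge D/12-2$.*

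*Proof. Step 1.* Let $E$ be the set of edges on which some flow in the kernel is nonzero. Transfer such a flow to $\Phi$ by giving the value $y_e$ to the cell $u_e$. Since $\ell_y$ is the zero form, the result is conserved at every vertex of $\Phi$ that does not fill an end.

Suppose the $j$th component of $\Phi$ has $e_j$ cells and $t_j$ vertices that fill ends. On this component, such functions form a space of dimension $(t_j-1)_+$. Hence $K\le\sum_j(t_j-1)_+$, and the cells filling $E$ lie in components with $t_j\ge2$. Now $D=\sum_j(t_j+e_j-1)$ is a sum of nonnegative terms, so
$$D\ge K+|E|.\tag{4}$$

*Step 2.* In the template, conservation forces the components of $E$ to be trees whose leaves are ends. Let them have $a_1,a_2,\dots$ leaves. The flows supported by $E$ form a space of dimension $r_E=\sum_i(a_i-1)\ge K$.

A tree with degrees at most three, $a$ leaves and $j$ nodes of degree two has $2a-3+j$ edges. A component of $E$ has $j=0$ only if it is an entire closed template. Therefore $|E|\ge2r_E$, except when $E$ is an entire closed template, in which case $r_E=r$ and $|E|=2r-1$. Thus $|E|\ge2K$ unless the template is closed and $K=r$. By (4), this gives $D\ge3K$.

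Suppose now that the template is closed and $K=r$. The unit flow from the top end to any bottom end is in the kernel. Since $\Phi$ is a forest, the cells on that path are exactly those of the line of descent between the two vertices.

It follows that $u_e$ lies on the line to $v_a$ if and only if $a$ is below $e$. Along a path of the template, the set of ends below an edge strictly decreases. The cells therefore appear in their genealogical order. The assembly is true and $\Phi$ is connected, which proves (a).

*Step 3.* Let the assembly be primitive. The unit flow between two bottom ends is not in the kernel. Otherwise its transfer to $\Phi$ would be the unit flow along the genealogical path between the two vertices. The ascending parts of the two paths would then consist of the same cells. The highest node of the template path would have the height of the most recent common ancestor, contradicting primitivity.

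We shall use the following fact:

(P) *Any $2p$ distinct nodes of a tree can be joined in pairs by $p$ edge-disjoint paths.*

Indeed, a pairing of minimal total length has this property.

Apply (P) to $2p$ bottom ends. We obtain $p$ nonzero forms $\ell_y$. Each unknown occurs in at most four of them, because a vertex touches at most three cells and fills at most one end. Choose a form and an unknown occurring in it, discard the other forms containing that unknown, and repeat. This produces at least $p/4$ independent forms.

In the whole template we can take $p\ge k/2$, so $\rho\ge k/8$. Pairing within the components of $E$, at most one of which contains the top end, we can take $p\ge(r_E-1)/2$. Hence $r_E-K\ge(r_E-1)/8$, that is, $r_E\ge(8K-1)/7$. By (4) and Step 2,
$$D\ge K+2r_E-1\ge\frac{23K-9}7,\qquad\text{so that}\qquad D-3K\ge\frac{2D-27}{23}\ge\frac D{12}-2 .\qquad∎$$

**Proposition 10.** *The expected number, on $\mathcal G$, of closed assemblies with given $(k,D,K)$ is at most*
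$$C^{k+1}(k+1)^{4D}N^{3K-D}q^\rho.\tag{5}$$
*For open assemblies, the bound is multiplied by $N$.*

*Proof.* There are at most $C^{k+1}(k+1)^D$ patterns of order $k$ and defect $D$. To see this, choose the template and one initial slot in each component of $\Phi$. Each of the other $D$ slots touches an earlier one in an exploration of its component. We specify that slot and the manner of contact. Finally we specify which cells are first daughters.

A component with $s_j$ slots has $v_j\le s_j+1\le4(k+1)$ vertices. If $s_j=1$, then $v_j^{v_j}\le4$. Otherwise $v_j\le3(s_j-1)$. Since $D=\sum_j(s_j-1)\le3k+3$, we get $\prod_jv_j^{v_j}\le C^{k+1}(k+1)^{3D}$.

Now apply Lemma 8. In the closed case, $N^c\varepsilon^\rho=N^{3r-D}\varepsilon^{r-K}=N^{3K-D}q^\rho$. In the open case there is one more slot, hence one more factor $N$. ∎

### 5.2. Proof of Theorem 5 (i)

*Step 1.* Suppose $q\to0$. By Lemma 9, a primitive assembly that is not true satisfies
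$$\rho\ge\max\{1,k/8\},\qquad D-3K\ge(D/12-2)_+ .$$
For $k\le2\log N+1$ and large $T$, we have $(k+1)^4\le N^{1/24}/2$. Therefore
$$\sum_D(k+1)^{4D}N^{-(D/12-2)_+}\le49(k+1)^{192}+\sum_{D>48}2^{-D}\le C^{k+1}.$$
By (5), the expected number on $\mathcal G$ of such assemblies of order $k$ is at most $C^{k+1}q^{\max\{1,k/8\}}$ in the closed case, and $N$ times this in the open case.

Summed over $k\le2\log N+1$, these bounds give $o(1)$ and $o(N)$. Summed over $\log N\le k\le2\log N+1$, the open bound gives $o(1)$.

Every primitive assembly of order at least $\log N$ contains an open primitive assembly with order in this last range. To find it, take a lowest inner node with at least $\log N$ inner nodes at or below it. Consequently, with probability tending to one:

- every closed primitive assembly is true, and hence has order $0$;
- there are at most $n$ open primitive assemblies;
- all vertices have distinct heights, so all lengths are positive.

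*Step 2.* On this event, we claim that a branch of height $H_w$, with $w\in\mathcal V$, consists of a daughter of $w$ and all her descendants, correctly arranged. We use induction on the number of cells.

For a living cell $u$, the equality $H_w=L_u=H_{u^-}$ gives $w=u^-$.

Otherwise, descend from the top of the branch, stopping at each first node whose height is that of a vertex. Such a node is reached before any living cell is traversed. By induction, a stopping node of height $H_v$ carries the two true branches issued from $v$.

These vertices $v$ are distinct, since no cell is repeated. They differ from $w$, since lengths are positive. The part traversed is thus a closed primitive assembly. By Step 1 it is a single cell in its true position, which proves the claim.

In particular, the only branch of height $H_o$ is the genealogy.

*Step 3.* A clade whose height is that of a vertex is the true clade of that vertex, by Step 2. For any other clade, the same descent exhibits an open primitive assembly with true clades attached, and this assembly determines the clade.

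There are thus at most $2n$ clades and $O(n^2)$ branches. The rules of Section 3.1 generate all of them in polynomial time. ∎

### 5.3. Proof of Theorem 6 (i)

The hypothesis reads $q^{k+1}=o(N)$. It implies $N^2\varepsilon\to0$, so with probability tending to one the marked vertices can be identified with their observed heights.

By Lemma 9 (a) and (5), the expected number on $\mathcal G$ of closed assemblies of order at most $k$ that are not true is $O(q+q^{k+1})=o(N)$. They involve $o_{\mathbb P}(N)$ cells.

Every cluster of order at most $k$ appears in our list. Each of its cells that occurs only in true assemblies receives the estimate $T-\varepsilon H_{u^-}$, which is within $\varepsilon$ of $b_u$. ∎

### 5.4. An encoding lemma

The bounds below do not depend on the procedure, so by conditioning we may take it to be deterministic.

Number the $n$ divisions uniformly at random, independently of the numbering of the cells. The *record* consists of the plane tree of all $2n+1$ cells, the heights and both numberings. It is *regular* if (3) holds. Since $f\le\overline B$ and $1/j!\le e^NN^{-j}$, each regular record has probability at most
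$$\frac{(\overline B\varepsilon)^n}{(2n+1)!\,n!}\le C^N\varepsilon^nN^{-3n-1}.\tag{6}$$

A *piece* is a planted binary subtree of dead cells, viewed as a true assembly. Take $J$ pieces with no cell in common, whose orders sum to $s$. Erase their $2s+J$ cells and their $s$ inner vertices. What is left is a forest, rooted at $o$ and at the $s+J$ bottom vertices of the pieces.

The *remainder* is this forest, with its heights and numbers, together with the length attached to the number of each erased cell. It determines $n$, $s$, $J$ and the data. The *filling* is the set of pieces, written as assemblies in terms of the numbers of their cells and ends.

**Lemma 11.** *Let $\mathcal A$ be a set of regular records, each equipped with a family of pieces as above. Suppose that each remainder occurs in $\mathcal A$ with at most $\eta\,q^{s+J}N^{-J}$ different fillings. Then $\mathbb P(\mathcal A)\le C^N\eta$.*

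*Proof.* Fix $n,s,J$. To count remainders, list the components other than that of $o$ in some order. The $(s+J)!$ orders give different lists, because the roots are numbered. A list, together with the component of $o$ and the erased lengths, is specified by:

- the shapes of the components, in $C^N$ ways;
- the numbers of $n-s$ divisions and $2n+1-2s-J$ cells, in $C^NN^{3n+1-3s-J}$ ways;
- $n-s$ heights and $2s+J$ lengths, in $C^N\varepsilon^{-n-s-J}$ ways.

The last bound follows from (3). Indeed, for $j\le CN$, the number of $j$-tuples of nonnegative integers with sum at most $CN/\varepsilon$ is at most $(C'N/\varepsilon)^j/j!\le e^{C'N}\varepsilon^{-j}$.

Dividing by $(s+J)!$, we find at most $C^NN^{3n+1-4s-2J}\varepsilon^{-n-s-J}$ remainders.

Given the remainder and the filling, the record is fixed by the side on which each piece hangs and by the numbers of the erased divisions. This leaves at most $2^Js!\le C^NN^s$ choices. The number of records is therefore at most
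$$C^NN^{3n+1-3s-2J}\varepsilon^{-n-s-J}\cdot\eta\,(N^3\varepsilon)^{s+J}N^{-J}=C^N\eta\,N^{3n+1}\varepsilon^{-n}.$$
Multiply by (6) and sum over the $O(N^3)$ values of $(n,s,J)$. ∎

### 5.5. Proof of Theorem 5 (ii)

Fix $\gamma>0$. Let $\mathcal A$ be the set of regular records on which the procedure succeeds and the root cluster has order $s\ge\gamma N$. Take the root cluster as the only piece.

The remainder determines the data, and hence, on $\mathcal A$, the mother of every cell. It also shows at which vertex the daughters of each bottom cell of the cluster are born. The filling is thus determined up to the left–right order at its $s$ inner nodes.

Lemma 11 applies with $\eta=2^{\kappa N}Nq^{-\gamma N}$. It gives $\mathbb P(\mathcal A)\le(Cq^{-\gamma})^N\to0$.

By Proposition 3, the limiting upper probability that the root cluster has order less than $\gamma N$ tends to zero with $\gamma$. This completes the proof. ∎

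### 5.6. Proof of Theorem 6 (ii)

The hypothesis reads $q^{k+1}/N\to\infty$. Put $\delta'=\delta+\varepsilon\to0$, and call a dead cell a *hit* if
$$|T-\varepsilon H_{u^-}-\widehat b_u|\le\delta'.$$
This is a property of the record, and it holds whenever $|\widehat b_u-b_u|\le\delta$. Fix $\gamma>0$. We must show that regular records with at least $2\gamma N$ hits in clusters of order at least $k$ have vanishing probability.

*Step 1.* We first cut these clusters into pieces of bounded order. Fix an integer $M>k$ with $6k\kappa/M\le\gamma$. In any piece of order at least $M$, cut at a lowest inner vertex having at least $M$ inner vertices at or below it. The two lower pieces have order less than $M$, and the upper piece loses at least $M$ inner vertices.

The process stops after at most $n/M$ cuts, and the clusters that were cut yield at most $3n/M$ pieces. Discarding those of order less than $k$ loses at most $6kn/M\le\gamma N$ cells. The retained pieces have orders in $[k,M)$, and at least $\gamma N/(2M)$ of them contain a hit. From now on, constants may depend on $M$.

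*Step 2.* For $k\le j<M$, let $A_j$ be the number of closed assemblies of order $j$. Let $A_j'$ count those in which some cell $u$ satisfies
$$|g(\text{upper node of }u)-H_{u^-}|\le2\delta'/\varepsilon .$$
We claim that
$$\mathbb E[A_j\mathbf 1_{\mathcal G}]\le Cq^{j+1},\qquad\mathbb E[A'_j\mathbf 1_{\mathcal G}]=o(q^{j+1}).\tag{7}$$

Consider first patterns with $D\ge1$. By (5) and Lemma 9 (a), they contribute $O(q^{j+1}/N)$ if $K=0$, $O(q^j)$ if $0<K<r$, and $O(N)$ if $K=r$. All three are $o(q^{j+1})$.

If $D=0$, then $K=0$ by (4), and the contribution to $A_j$ is $O(q^{j+1})$. For $A_j'$, fix the slot of $u$ and add the equation
$$g(\text{upper node of }u)-H_{u^-}=i,$$
where $g$ is computed from the top end. Its coefficients sum to zero. It is independent of the forms $\ell_y$, since raising both endpoints of $u$ by one changes it and changes none of them.

Lemma 8 therefore gains a factor $\varepsilon$. There are at most $5\delta'/\varepsilon$ values of $i$, so the contribution is $O(\delta'q^{j+1})$. This proves (7).

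By Markov's inequality, at an arbitrarily small cost in probability we may restrict to records satisfying
$$A_j\le C'q^{j+1},\qquad A_j'\le\sigma q^{j+1}\qquad(k\le j<M),$$
where $C'$ is a constant and $\sigma=\sigma_T\to0$. Let $\mathcal A$ be the set of regular records with these properties and with at least $2\gamma N$ hits as above. Equip them with the pieces retained in Step 1.

*Step 3.* Fix a remainder. Fix also the set of numbers of the hits, in one of at most $2^{2n+1}$ ways, and suppose that this combination occurs in $\mathcal A$.

Let $\mathcal C_j$ be the set of closed assemblies of order $j$ made of erased cells and non-erased vertices. Let $\mathcal C_j'$ consist of those that place some hit $u$ under a node whose height $g$ satisfies $|T-\varepsilon g-\widehat b_u|\le\delta'$. Both sets are determined by what we have fixed, because the remainder determines the estimates. Moreover, $|\mathcal C_j|\le C'q^{j+1}$, and $|\mathcal C'_j|\le\sigma q^{j+1}$ by the triangle inequality.

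A filling consists of $J_j'$ members of $\mathcal C_j'$ and $J_j$ other members of $\mathcal C_j$, for $k\le j<M$. By Step 1, $\sum_jJ'_j\ge\gamma N/(2M)$. There are polynomially many choices of these integers, and $\binom ai\le e^N(a/N)^i$. The number of fillings for our remainder is thus at most
$$C^N\sigma^{\gamma N/(2M)}q^{s+J}N^{-J}.$$
Lemma 11 gives $\mathbb P(\mathcal A)\le(C\sigma^{\gamma/(2M)})^N\to0$. ∎

### 5.7. Proof of Proposition 7

Let $z=(z_1,\dots,z_n)$ be the observed list. For each numbered plane tree of $n$ dead cells, the joint density of that tree and of $z$ is at most $\frac1{n!}\prod_if(z_i)$.

By (2), the empirical distribution of $z$ converges to the continuous law $2e^{-\lambda x}f(x)\,dx$. We may therefore assume that $n\le\kappa N$ and that no interval of length $4\delta$ contains more than $\sigma N$ of the $z_i$, where $\sigma\to0$.

Fix such a $z$ and $\gamma>0$. Consider a numbered tree for which at least $\gamma N$ cells are dated to within $\delta$. Leaving out the ancestor, we can select a quarter of these cells so that their generations have the same parity and they are all first, or all second, daughters. Their birth vertices are distinct. By (P), for large $T$ we can join pairs of these vertices by $p=\lfloor\gamma N/9\rfloor$ edge-disjoint paths.

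The path between the birth vertices of $u$ and $v$ contains the mother of $u$ or the mother of $v$. Choose one such mother on each path and call her *special*. By parity, no special cell was selected.

The difference $b_u-b_v$ is a signed sum of the lifetimes on the path, and it is within $2\delta$ of $\widehat b_u-\widehat b_v$. Once the non-special cells have been numbered, the lifetime of each special cell therefore lies in a known interval of length $4\delta$.

The shape, the selected and special cells and the paths can be described with a bounded number of bits per vertex. So there are at most $C^N(\kappa N)^{n-p}(\sigma N)^p$ such numbered trees. Integrating over $z$ and summing over $n\le\kappa N$ bounds their probability by $C^N\sigma^p\to0$. ∎

## 6. Appendix: proof of Proposition 3

*Step 1.* Consider a cell born at time $T-h$. Conditioning on its lifetime shows that $\pi_k(h)$ is the probability that it is dead at $T$ and that the root cluster of its own subtree has order $k$.

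Every cluster other than the root cluster hangs from a division with exactly one living daughter. Those of order $k$ are thus counted by a characteristic with mean $f*(2S\pi_k)$. By (2), their number of cells divided by $N$ tends to $\theta_kW$.

Let $R_T$ be the number of cells in the root cluster. Its mean is $\psi(T)=\sum_k(2k+1)\pi_k(T)\le Ce^{\lambda T}$. Hence $\sum_k\theta_k\le C\int_0^\infty S<\infty$.

Divisions occur at time $t$ with mean rate at most $Ce^{\lambda t}$. The expected number of cells in non-root clusters of order greater than $M$ is therefore at most $CN\sum_{k>M}\theta_k$. Letting $M\to\infty$, we obtain $R_T/N\to\theta_\infty W$ in probability. The convergence also holds in $L^1$, since $R_T\le n$.

*Step 2.* It remains to bound $\psi(T)/N$ from below. Let $(X_j)$ be the random walk started at $0$ with step density $2e^{-\lambda x}f(x)$, the biased lifetime density of [6].

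A cell belongs to the root cluster exactly when it is dead, and so are its sister and the sisters of its ancestors. Summing over the $2^j$ cells of each generation $j$,
$$\psi(T)=\mathbb E\sum_{j:\,X_j\le T}e^{\lambda X_j}F(T-X_j)\prod_{i=1}^jF(T-X_i).$$
Keep only the last index $\nu$ with $X_\nu\le T-1$. For $h\ge1$ we have $F(h)\ge1-e^{-\underline Bh}\ge\exp(-Ce^{-\underline Bh})$. Jensen's inequality gives
$$\psi(T)\ge F(1)\exp\Big(\lambda\,\mathbb E[X_\nu]-C\,\mathbb E\sum_{i:\,X_i\le T}e^{-\underline B(T-X_i)}\Big).$$
The renewal measure of the walk is uniformly bounded on unit intervals, and its steps have exponential tails. So the last expectation and $T-\mathbb E[X_\nu]$ are both bounded in $T$. Thus $\liminf\psi(T)/N>0$, and $\theta_\infty>0$. ∎
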